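# Approximating the Least Expected Gap of Stochastic Linear Complementarity Problems with a P∗(κ) Mean Matrix: The Factor (1+4κ)² and Its Conditional Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stochastic linear complementarity problem with finitely many scenarios usually has no solution. We study how closely its expected complementarity gap can be minimized over the points that are feasible in every scenario, assuming only that the mean matrix is $P_*(\kappa)$ for a given $\kappa$. We add to the gap an affine term built from the expected value solution, and prove that every stationary point of the resulting function has gap at most $(1+4\kappa)^2$ times the global minimum. For rational data, a point with this guarantee is computed in time polynomial in $\kappa$ and the input length. For every fixed rational $\kappa>0$, no polynomial-time method achieves a smaller constant factor, even with two scenarios, unless NP has randomized quasi-polynomial algorithms. Constant factors below $1+4\kappa$ are NP-hard to achieve.

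**Keywords:** stochastic linear complementarity problems; complementarity gap; sufficient matrices; stationary points; hardness of approximation

## 1. Introduction

Let the scenarios $\omega_1,\dots,\omega_m$ have probabilities $p_j>0$ and data $M_j=M(\omega_j)\in\mathbb R^{n\times n}$, $q_j=q(\omega_j)\in\mathbb R^n$. The stochastic linear complementarity problem (SLCP) asks for $x$ with

$$x\ge0,\quad M_jx+q_j\ge0,\quad x^T(M_jx+q_j)=0,\qquad j=1,\dots,m.\tag{1}$$

This system is overdetermined, so models have been proposed that select a point when it has no solution. Put $\bar M=\sum_jp_jM_j$, $\bar q=\sum_jp_jq_j$ and $w(x)=\bar Mx+\bar q$. The expected value (EV) model [1] is

$$x\ge0,\quad w(x)\ge0,\quad x^Tw(x)=0.\tag{2}$$

Its solution can be infeasible in individual scenarios. The expected residual model of Chen and Fukushima [2] accounts for every scenario, but is generally nonconvex.

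In [3], Chen, Zhang and Fukushima studied the monotone case, where $\bar M$ is positive semidefinite. In [4], Zhou and Caccetta treated (1) as (2) with side constraints and applied a semismooth Newton method. In [5], Liu, Du and Wang combined this formulation with the gap-reducing terms of Kanzow and Petra [6] and a Levenberg–Marquardt-type method. For monotone problems, they show that a stationary point solves (1) if its scenario residuals vanish. Their refinery and Murty experiments end with positive residuals, which leaves a basic question: *when (1) has no solution, how close to the best point can an efficient method get?*

We study this question for the expected gap:

$$g^*=\min_{x\in D}g(x),\qquad g(x)=\sum_jp_jx^T(M_jx+q_j)=x^Tw(x),\tag{3}$$

where $D=\{x\ge0: M_jx+q_j\ge0\text{ for all }j\}$. The function $g$ is nonnegative on $D$, and its zeros there are the solutions of (1). Xie and Shanbhag [7] studied the worst-case counterpart of (3). A method *achieves the factor* $\rho$ if it returns $x\in D$ with $g(x)\le\rho g^*$ whenever $D\ne\emptyset$.

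In the monotone case, (3) is convex. For arbitrary matrices, no finite factor is achievable in polynomial time unless P = NP [8]. Between these cases lie the classes $P_*(\kappa)$ of Kojima, Megiddo, Noma and Yoshise [9], whose union is the class of sufficient matrices [10]. Recent work [11,12] improves the complexity of solving (2) for these classes. We know of no published constant-factor guarantee for (3) on these classes when $\kappa>0$.

Suppose that $\bar M\in P_*(\kappa)$, and let $x^0$ solve (2). Our reformulation uses the *anchored gap*

$$\Theta(x)=g(x)+4\kappa\,\lambda(x),\qquad\lambda(x)=x^Tw(x^0)+(x^0)^Tw(x).\tag{4}$$

We prove the following.

- Every stationary point of $\Theta$ on $D$ satisfies $g(x)\le(1+4\kappa)^2g^*$ (Theorem 1).
- For rational data and given $\kappa$, this factor is achieved in time polynomial in $\kappa$ and the input length (Theorem 2).
- For each rational $\kappa>0$, a polynomial-time method with a smaller constant factor would give NP randomized quasi-polynomial algorithms (Theorem 3). A constant factor below $1+4\kappa$ would give P = NP (Theorem 4).

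Modifying an objective to improve its local optima is the idea of non-oblivious local search [13]. Our lower bound uses a real-valued version of the super-assignments of Dinur, Kindler, Raz and Safra [14], which Hecht and Safra [15] combined with unambiguous satisfiability for lattice problems. It also uses curves through query points [16] and decoding from the value at one point [17]. The main new step converts a norm inequality on a subspace into the $P_*(\kappa)$ inequality for a square matrix on the whole space.

Section 2 collects known results. Section 3 gives the method and its analysis, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $s_+=\max\{s,0\}$, and

$$K=1+4\kappa,\qquad f(s)=s+(K-1)s_+=\max\{s,Ks\}.$$

**Definition 1.** ([9]) A matrix $M$ belongs to $P_*(\kappa)$, $\kappa\ge0$, if $\sum_if(x_i(Mx)_i)\ge0$ for all $x$. It is a *P-matrix* if every $x\ne0$ has an index $i$ with $x_i(Mx)_i>0$.

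A point $x$ of a convex set $X$ is *stationary* for a differentiable function $H$ if $\nabla H(x)^T(y-x)\ge0$ for all $y\in X$. We write $F=\{x\ge0:w(x)\ge0\}$, so that $D\subseteq F$.

**Proposition 1.** ([9,11]) If $\bar M\in P_*(\kappa)$ and $F\neq\emptyset$, then (2) has a solution. For rational data, a solution of polynomial encoding length can be found in time polynomial in $\kappa$ and the input length.

**Proposition 2.** ([18]) A rational quadratic function that is bounded below on a nonempty rational polyhedron has a rational minimizer there of polynomial encoding length.

**Proposition 3.** ([19], Theorem 6.4.1) The ellipsoid method finds a point of a nonempty rational polyhedron in oracle-polynomial time, given a bound on the encoding length of each defining inequality and a strong separation oracle. Such an oracle either confirms that its query $x$ belongs to the polyhedron, or returns $c$ with $c^Ty<c^Tx$ for all its points $y$.

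**Proposition 4.** ([20]) Let $\mathbb F$ be a prime field with $|\mathbb F|>(d+2)^2$, and let $\psi:\mathbb F^d\to\mathbb F$. Suppose that

$$\sum_{j=0}^{d+1}(-1)^j\binom{d+1}{j}\psi(y+jy')=0\tag{5}$$

fails for at most a fraction $\pi<1/(2(d+2)^2)$ of the pairs $(y,y')$. Then $\psi$ differs from a polynomial of total degree at most $d$ on at most a fraction $2\pi$ of $\mathbb F^d$.

**Proposition 5.** ([21]) There is a randomized polynomial-time map from formulas to 3-CNF formulas that preserves unsatisfiability and, with inverse-polynomial probability, sends a satisfiable formula to one with exactly one satisfying assignment.

**Proposition 6.** ([16,22]) For every $\delta>0$ there is a finite label set $\mathcal A$ for which the following problem is NP-hard. The input is a biregular bipartite graph with a map $\pi_e:\mathcal A\to\mathcal A$ on each edge $e=(\beta,\beta')$. A labeling $(a_\beta)$ satisfies $e$ if $\pi_e(a_\beta)=a_{\beta'}$. One must decide whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\delta$.

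## 3. The Anchored Gap Method and Its Analysis

In this section, $\bar M\in P_*(\kappa)$ and $x^0$ solves (2). The following lemma replaces the gradient inequality of a convex function.

**Lemma 1.** For all $x,y\in F$,

$$g(x)+\nabla\Theta(x)^T(y-x)\le K^2g(y).\tag{6}$$

**Proof of Lemma 1.** Put $\Gamma(x,y)=x^Tw(y)+y^Tw(x)$. This symmetric function is affine in each argument, and

$$\Gamma(x,x)=2g(x),\qquad\Gamma(x,x^0)=\lambda(x),\qquad\nabla g(x)^T(y-x)=\Gamma(x,y)-2g(x).$$

We first recall a standard estimate from interior-point theory. For $z,y\in F$, the products $(z-y)_i(\bar M(z-y))_i$ sum to $g(z)+g(y)-\Gamma(z,y)$. The positive part of the $i$-th product is at most $z_iw_i(z)+y_iw_i(y)$. Definition 1 therefore gives

$$\Gamma(z,y)\le K\big(g(z)+g(y)\big).\tag{7}$$

Take $z=K^{-1}x+(1-K^{-1})x^0\in F$. Since $g(x^0)=0$,

$$K\,\Gamma(z,y)=\Gamma(x,y)+(K-1)\lambda(y),\qquad K^2g(z)=g(x)+(K-1)\lambda(x).$$

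Multiplying (7) by $K$ yields

$$\Gamma(x,y)-g(x)+(K-1)\big(\lambda(y)-\lambda(x)\big)\le K^2g(y).$$

This is (6), because $\lambda$ is affine. □

**Theorem 1.** Let $\bar M\in P_*(\kappa)$, let $X\subseteq F$ be convex, and let $h$ be convex and differentiable. Every stationary point $x$ of $\Theta+K^2h$ on $X$ satisfies

$$g(x)+K^2h(x)\le K^2\inf_{y\in X}\big(g(y)+h(y)\big).$$

In particular, every stationary point of $\Theta$ on $D$ satisfies $g(x)\le(1+4\kappa)^2g^*$, and solves (1) if (1) is solvable.

**Proof of Theorem 1.** For $y\in X$, stationarity, Lemma 1 and convexity give

$$0\le\big(\nabla\Theta(x)+K^2\nabla h(x)\big)^T(y-x)\le K^2g(y)-g(x)+K^2\big(h(y)-h(x)\big).$$

For the last assertion, take $X=D$ and $h=0$. □

**Remark 1.** Eliminating the slack variables in [4,5] produces the convex penalty $h(x)=\frac12\sum_j\|(-M_jx-q_j)_+\|^2$. With this $h$ and $X=F$, Theorem 1 gives the factor $K^2$ for minimizing $g+h$, even if $D$ is empty.

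The next example shows that the term $\lambda$ cannot be omitted.

**Example 1.** Let $\omega=\pm1$ with equal probabilities, and let

$$M(\omega)=\begin{pmatrix}1&0&0\\-4&1&0\\-2\omega&\omega&0\end{pmatrix},\qquad q(\omega)=\begin{pmatrix}0\\1\\0\end{pmatrix}.$$

Since $x_2(x_2-4x_1)\ge-4x_1^2$, the mean matrix is $P_*(3/4)$. On $D=\{x\ge0:x_2=2x_1\le1\}$ we have $g=2x_1-3x_1^2$. The origin solves (1), but $(1/2,1,0)$ is a local minimizer with $g=1/4$. With $x^0=0$, we get $\Theta=8x_1-3x_1^2$ on $D$, and all its stationary points have $x_1=0$.

For rational data, the guarantee can be reached without computing a stationary point. When $D\ne\emptyset$, let $y^*$ be a minimizer of (3) as in Proposition 2. The input length gives a polynomial bound on the encoding length of $y^*$. It also gives an integer $N$, of polynomial length, that bounds the denominator of $K^2g^*$.

For rational $\tau$, define $\mathrm{Test}(\tau)$ as follows. Run the algorithm of Proposition 3 with the size bound and time limit for the polyhedron $\{y^*\}$, and answer each query $x$ by these rules:

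- If $x\notin D$, return the outer normal of a violated inequality of $D$.
- If $x\in D$ and $g(x)\le\tau$, stop with success and record $x$.
- Otherwise, return $\nabla\Theta(x)$.

The test also succeeds if the algorithm outputs a point of $D$ with $g\le\tau$, which is then recorded. In all other cases it fails.

**Method 1.** The input consists of the rational data and a rational $\kappa$ with $\bar M\in P_*(\kappa)$.

*Step 1.* Find and record a point $x\in D$ by linear programming, or stop if $D=\emptyset$. Solve (2) for $x^0$. Set $\tau_-=-1$ and $\tau_+=g(x)$.

*Step 2.* While $\tau_+-\tau_-\ge N^{-2}$, run the test at the midpoint. Replace $\tau_+$ by the midpoint on success, and $\tau_-$ on failure.

*Step 3.* If $(\tau_-,\tau_+]$ contains a rational number with denominator at most $N$, find it by continued fractions and test it.

*Step 4.* Return the recorded point with the smallest gap.

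**Theorem 2.** If $\bar M\in P_*(\kappa)$, Method 1 achieves the factor $(1+4\kappa)^2$ in time polynomial in $\kappa$ and the input length.

**Proof of Theorem 2.** Suppose that $\tau\ge K^2g^*$. If a query $x\in D$ has $g(x)>\tau$, then (6) gives

$$\nabla\Theta(x)^T(y^*-x)\le K^2g^*-g(x)<0.$$

Thus every answer strictly separates its query from $y^*$. The test either succeeds at a query or outputs $y^*$, which is also a success.

It follows that $\tau_-<K^2g^*$ throughout Step 2. Also, some recorded point always has gap at most $\tau_+$. If finally $\tau_+<K^2g^*$, that point suffices. Otherwise $K^2g^*$ is the unique rational in $(\tau_-,\tau_+]$ with denominator at most $N$, and Step 3 succeeds. There are polynomially many tests, so Propositions 1–3 give the time bound. □

## 4. Hardness Results

Fix a rational $\kappa>0$, so that $K>1$. We encode a formula in a subspace, the subspace in a $P_*(\kappa)$ matrix, and the matrix in an SLCP.

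For finite sets $\mathcal B$ of *blocks* and $\mathcal A$ of *labels*, write $t\in\mathbb R^{\mathcal B\times\mathcal A}$ as $(t_\beta)_{\beta\in\mathcal B}$. Call $t$ a *labeling vector* if each $t_\beta$ is a standard unit vector.

**Lemma 2.** Let a 3-CNF formula have at most $\nu$ variables and at most $\nu$ clauses, with $\nu$ sufficiently large. In time $2^{O(\log^3\nu)}$ one can construct $\mathcal B$, $\mathcal A$ and rational equations for a subspace $W\subseteq\mathbb R^{\mathcal B\times\mathcal A}$ with the following properties.

(a) If the formula has exactly one satisfying assignment, then $W$ contains a labeling vector, with labels $a^*_\beta$, and

$$\sum_\beta\sum_{a\ne a^*_\beta}t_\beta(a)^2\le\frac1\nu\sum_\beta\|t_\beta\|_1^2\qquad\text{for all }t\in W.\tag{8}$$

(b) If the formula is unsatisfiable, then (8) holds with the inner sum taken over all labels.

**Proof of Lemma 2.**

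(I) *Encoding assignments.* Let $d=\lceil\log_2\nu\rceil$, and choose a prime field with $\nu^4\le|\mathbb F|\le2\nu^4$. The grid $\{v\in\mathbb Z_{\ge0}^d:\sum_iv_i\le d\}$ has $\binom{2d}{d}\in[\nu,4\nu^2]$ points. Every $\mathbb F$-valued function on it extends uniquely to a polynomial of total degree at most $d$. Indeed, the basis $\prod_i\binom{X_i}{v_i}$ has a unitriangular evaluation matrix.

Assign the variables to distinct grid points. Introduce *checks* requiring a value in $\{0,1\}$ at each variable point, the value $0$ at each remaining grid point, and the truth of each clause. There are at most $5\nu^2$ checks. Each reads three points, with repetitions allowed. The polynomials of degree at most $d$ that pass all checks correspond bijectively to the satisfying assignments.

(II) *The subspace.* A block $\beta$ consists of a check and four vectors $y,y',e,e'\in\mathbb F^d$. Its $k=d+5$ query points are the three points of the check, followed by $y+jy'$ for $0\le j\le d+1$. Let $\gamma^0$ be the polynomial curve of degree less than $k$ that visits these points at the parameters $1,\dots,k$. Put

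$$\gamma_\beta(s)=\gamma^0(s)+(s-1)\cdots(s-k)(e+se'),\qquad S=\mathbb F\setminus\{1,\dots,k\}.$$

For a uniformly random block and distinct $s_0,s\in S$, the pair $(\gamma_\beta(s_0),\gamma_\beta(s))$ is uniform and independent of the check and of $(y,y')$.

Let $\mathcal A$ consist of the univariate polynomials over $\mathbb F$ of degree at most $\Delta=d(k+1)$. A label $a$ is *admissible* for $\beta$ if $a(1),a(2),a(3)$ pass its check and $\sum_{j=0}^{d+1}(-1)^j\binom{d+1}ja(4+j)=0$. Define $W$ by two requirements:

- $t_\beta(a)=0$ whenever $a$ is not admissible for $\beta$.
- For all $s_0,s,\sigma,\tau\in\mathbb F$, the sum of $t_\beta(a)$ over the labels with $a(s_0)=\sigma$ and $a(s)=\tau$ depends only on $(\gamma_\beta(s_0),\gamma_\beta(s),\sigma,\tau)$.

Denote this sum by $Y(\gamma_\beta(s_0),\gamma_\beta(s),\sigma,\tau)$. Both requirements are homogeneous linear equations. The time bound follows from $|\mathcal B|=2^{O(\log^2\nu)}$ and $|\mathcal A|=2^{O(\log^3\nu)}$.

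In case (a), let $G^*$ be the polynomial that passes all checks. The labels $a^*_\beta=G^*\circ\gamma_\beta$ give a labeling vector in $W$. In case (b), we read "$a\ne a^*_\beta$" as always true.

(III) *Decoding.* Fix $t\in W$, $s_0\in S$, $o\in\mathbb F^d$ and $\sigma\in\mathbb F$. Let $\Pr'$ and $\mathbb E'$ refer to a uniform block conditioned on $\gamma_\beta(s_0)=o$. Call $\{a:a(s_0)=\sigma\}$ the *slice*. In all these blocks, the entries in the slice have the same sum $c=Y(o,o,\sigma,\sigma)$.

Let $a_\beta$ maximize $|t_\beta(a)|$ in the slice, and let $r_\beta$ be the sum of the absolute values of the other entries in the slice. Call $\beta$ *clean* if $r_\beta<|c|/2$. Call it *good* if it is clean and $a_\beta=a^*_\beta$. With $\pi=\Pr'[\beta\text{ is not clean}]$, we claim that

$$\Pr{}'[\beta\text{ is not good}]\le25\nu^2\pi.\tag{9}$$

We may assume that $\pi<1/(25\nu^2)$. Let $\psi(v)$ be a value $\tau$ that maximizes $|Y(o,v,\sigma,\tau)|$. In a clean block, $|t_\beta(a_\beta)|\ge|c|-r_\beta>r_\beta$. This entry is nonzero and outweighs all the others in the slice together. Hence $a_\beta$ is admissible, and

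$$\psi(\gamma_\beta(s))=a_\beta(s)\qquad\text{for every }s\in\mathbb F.$$

So $\psi$ violates (5) with probability at most $\pi$. Proposition 4 gives a polynomial $G$ of degree at most $d$ that differs from $\psi$ on at most a fraction $2\pi$ of the points.

If $\beta$ is clean and $a_\beta\ne G\circ\gamma_\beta$, these two polynomials agree at no more than $\Delta$ parameters. Then $\psi$ and $G$ differ at $\gamma_\beta(s)$ for at least half of the $s\in S\setminus\{s_0\}$. Each such point is uniform under $\Pr'$, so this event has probability at most $4\pi$.

Thus, with probability at least $1-5\pi$, the block is clean and $G\circ\gamma_\beta=a_\beta$ is admissible. The check is uniform and $5\pi<1/(5\nu^2)$, so $G$ passes every check. This is impossible in case (b). In case (a) it gives $G=G^*$. Either way, (9) holds.

(IV) *Summation.* Let $m_\beta$ be the sum of $t_\beta(a)^2$ over the labels $a\ne a^*_\beta$ in the slice. For a good block, $m_\beta\le r_\beta^2$. For any block,

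$$m_\beta\le r_\beta^2+(|c|+r_\beta)^2\le3r_\beta^2+2c^2.$$

Since $\pi c^2\le4\,\mathbb E'r_\beta^2$, (9) gives $\mathbb E'm_\beta\le(3+200\nu^2)\,\mathbb E'r_\beta^2$. By the choice of $a_\beta$,

$$r_\beta^2\le\sum_{a\ne b,\ a(s_0)=b(s_0)=\sigma}|t_\beta(a)|\,|t_\beta(b)|.$$

Sum over $\sigma$, and average over $o$ and $s_0$. Distinct labels agree at no more than $\Delta$ values of $s_0$. We obtain (8) with the constant $(3+200\nu^2)\Delta/|S|$, which is at most $1/\nu$ for large $\nu$. □

We now define the component from which the matrix is assembled. Let $Q=|\mathcal A|$, $t\in\mathbb R^{\mathcal A}$ and $\eta\in[0,1]$. Let $Z=(\zeta_{ab})_{a\ne b}$ be a real array, with row sums $r_a=\sum_{b\ne a}\zeta_{ab}$ and column sums $c_b=\sum_{a\ne b}\zeta_{ab}$. For $a\ne b$, put

$$u_{ab}=t_a+\eta r_a+\zeta_{ab},\qquad v_{ab}=t_b+\eta c_b+\zeta_{ab},\tag{10}$$

and define

$$E_\eta(t,Z)=\sum_{a\ne b}f(u_{ab}v_{ab})-t^T(r+c).$$

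**Lemma 3.** The following statements hold for all $t$ and $Z$.

(a) $E_0(t,Z)\ge-\|t\|^2$ and $E_\eta(0,Z)\ge\|Z\|^2$.

(b) $E_0(t,Z)\ge\dfrac{K-1}{2K(1+\ln Q)}\|t\|_1^2-2\|t\|^2$.

(c) For each rational $\mu>1/K$ there are a rational $\eta\in(0,1)$ and a constant $C$, depending only on $K$ and $\mu$, such that for every label $*$,

$$E_\eta(t,Z)\ge-\mu t_*^2-C\sum_{a\ne*}t_a^2.$$

**Proof of Lemma 3.** Put $\alpha=t+\eta r$, $\alpha'=t+\eta c$ and $R^2=\|r\|^2+\|c\|^2$. The vectors $\alpha$ and $\alpha'$ have the same coordinate sum $\sigma$. Expanding (10) gives

$$E_\eta=\sigma^2-\alpha^T\alpha'+\eta R^2+\|Z\|^2+(K-1)\sum_{a\ne b}(u_{ab}v_{ab})_+.\tag{11}$$

(a) If $\eta=0$, then $\alpha^T\alpha'=\|t\|^2$. If $t=0$, then $\alpha^T\alpha'\le\eta^2R^2\le\eta R^2$. Both claims follow from (11).

(b) Let $\eta=0$. Suppose that $t_at_b>0$, and put $\ell=\min\{|t_a|,|t_b|\}$. We claim that

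$$\zeta_{ab}^2+(K-1)(u_{ab}v_{ab})_+\ge\frac{K-1}K\ell^2.$$

By symmetry, assume that $t_a,t_b>0$. The claim is clear if $\zeta_{ab}\le-\ell$. Otherwise the left side is at least $\zeta_{ab}^2+(K-1)(\ell+\zeta_{ab})^2$, whose minimum is the right side.

List the positive entries of $t$ as $s_1\ge s_2\ge\cdots$. By the Cauchy–Schwarz inequality,

$$\sum_{i,j}\min\{s_i,s_j\}^2=\sum_j(2j-1)s_j^2\ge\frac{(\sum_js_j)^2}{1+\ln Q}.$$

The same holds for the absolute values of the negative entries. Hence the sum of $\ell^2$ over the pairs $a\ne b$ with $t_at_b>0$ is at least $\|t\|_1^2/(2(1+\ln Q))-\|t\|^2$. Substituting in (11) proves (b).

(c) A superscript $\circ$ denotes deletion of the coordinate $*$. Put $T=\|t^\circ\|$ and $A=T+\eta R$, so that $\|\alpha^\circ\|,\|\alpha'^\circ\|\le A$. The last sum in (11) is at least the sum $J$ of $u_{ab}v_{ab}$ over distinct $a,b\ne*$. Expanding $J$ and dropping the terms $\zeta_{ab}^2$, we get

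$$\begin{aligned}J&\ge(\sigma-\alpha_*)(\sigma-\alpha'_*)-(\alpha^\circ)^T\alpha'^\circ+\sum_{a\ne*}\alpha_a(r_a-\zeta_{a*})+\sum_{b\ne*}\alpha'_b(c_b-\zeta_{*b})\\&\ge(\sigma-\alpha_*)(\sigma-\alpha'_*)-A^2-2TR-2A\|Z\|.\end{aligned}$$

The second line uses $\alpha_ar_a\ge t_ar_a$ and $\alpha'_bc_b\ge t_bc_b$.

Write $\alpha_*=\bar\alpha+e$ and $\alpha'_*=\bar\alpha-e$. Then $|\bar\alpha|\le|t_*|+\eta R$ and $|e|\le\eta R$. Minimizing over $\sigma$ gives

$$\begin{aligned}\sigma^2-\alpha_*\alpha'_*+(K-1)(\sigma-\alpha_*)(\sigma-\alpha'_*)&=\sigma^2+(K-1)(\sigma-\bar\alpha)^2-\bar\alpha^2-(K-2)e^2\\&\ge-\bar\alpha^2/K-K^2e^2.\end{aligned}$$

Also, $\|Z\|^2-2KA\|Z\|\ge-K^2A^2$. Substituting these bounds in (11) yields

$$E_\eta\ge\eta R^2-\frac{(|t_*|+\eta R)^2}K-K^2\eta^2R^2-2K^2A^2-2KTR.$$

With $C_1=\mu/(K\mu-1)$, we have

$$\frac{(|t_*|+\eta R)^2}K\le\mu t_*^2+C_1\eta^2R^2,\qquad A^2\le2T^2+2\eta^2R^2,\qquad2KTR\le\frac{\eta R^2}2+\frac{2K^2T^2}\eta.$$

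Therefore

$$E_\eta\ge-\mu t_*^2-\Big(4K^2+\frac{2K^2}\eta\Big)T^2+\eta R^2\Big(\frac12-\eta(C_1+5K^2)\Big).$$

Taking $\eta=1/(2C_1+10K^2)$ completes the proof. □

**Lemma 4.** Given rational $M\in P_*(\kappa)$, $A$ and $b$, the problem

$$\min\{x^TMx:\ x\ge0,\ Mx\ge0,\ Ax=b\}$$

can be written in polynomial time as (3), with two equally likely scenarios, $\bar M=\operatorname{diag}(M,I)\in P_*(\kappa)$ and $\bar q=0$.

**Proof of Lemma 4.** Add a vector $z$ with one entry per equation, and a scalar $z_0$. Let the two scenarios map $(x,z,z_0)$ to

$$\big(Mx,\ \ z\pm(Ax-b),\ \ z_0\pm(2z_0+\mathbf 1^Tz)\big).$$

The mean is as stated. Nonnegativity of the variables and of the last row forces $z=0$ and $z_0=0$. The middle rows then say that $Ax=b$. □

**Theorem 3.** Let $\kappa>0$ be rational, and let $1\le\rho_0<(1+4\kappa)^2$. Suppose that a polynomial-time method achieves the factor $\rho_0$ whenever there are two equally likely scenarios, $\bar q=0$, and $\bar M$ is a P-matrix in $P_*(\kappa)$. Then every problem in NP has a randomized algorithm with one-sided error and running time $2^{O(\log^3L)}$ on inputs of length $L$.

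**Proof of Theorem 3.** Choose a rational $\rho\in(\rho_0,K^2)$. Since $\rho/K<K$, there are rationals $\mu>1/K$ and $\varepsilon>0$ with

$$\rho\mu+2\varepsilon<K.\tag{12}$$

Take $\eta$ and $C$ from Lemma 3(c). These constants do not depend on the formula. Apply Lemma 2 to a formula, and compute the rational orthogonal projector $\Pi$ onto $W$.

(I) *The matrix.* Take as free parameters a vector $\xi\in\mathbb R^{\mathcal B\times\mathcal A}$ and two arrays $Z_\beta,Z'_\beta$ for each block. Put $t=\Pi\xi$. Define $u_\beta,v_\beta,r_\beta,c_\beta$ from $(t_\beta,Z_\beta)$ as in (10), with parameter $\eta$. Define $u'_\beta,v'_\beta,r'_\beta,c'_\beta$ from $(t_\beta,Z'_\beta)$ with parameter $0$. Stack these quantities over the blocks, and set

$$x=(\xi,\ u,\ u'),\qquad Mx=\Big(\xi-\frac1K\Pi\big[\rho(r+c)+\varepsilon(r'+c')\big],\ \ \rho v,\ \ \varepsilon v'\Big).\tag{13}$$

The linear map $(\xi,Z,Z')\mapsto x$ is invertible. Indeed, for fixed $\xi$, each row of $Z_\beta$ enters $u_\beta$ through the invertible matrix $I+\eta\mathbf 1\mathbf 1^T$, and $Z'$ enters $u'$ through the identity. Thus (13) defines a rational square matrix $M$.

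(II) *The $P_*(\kappa)$ property.* Use $f(s)\ge Ks$ on the coordinates of $\xi$. Since $\xi^T\Pi=t^T$ and $f$ is positively homogeneous,

$$\sum_if(x_i(Mx)_i)\ge K\|\xi\|^2+\sum_\beta\big[\rho E_\eta(t_\beta,Z_\beta)+\varepsilon E_0(t_\beta,Z'_\beta)\big].\tag{14}$$

Suppose that the formula has at most one satisfying assignment. Apply Lemma 3(b) and (c) with $*=a^*_\beta$, or with an arbitrary label if the formula is unsatisfiable. Since $t\in W$, inequality (8) bounds the right side of (14) below by

$$K\|\xi\|^2-(\rho\mu+2\varepsilon)\|t\|^2+\Big(\frac{\varepsilon(K-1)}{2K(1+\ln Q)}-\frac{\rho C}\nu\Big)\sum_\beta\|t_\beta\|_1^2.$$

The last coefficient is positive for large $\nu$, because $\ln Q=O(\log^3\nu)$. By (12) and $\|t\|\le\|\xi\|$, the whole expression is positive when $\xi\ne0$. If $\xi=0$ and $x\ne0$, then (14) is positive by Lemma 3(a). Hence $M$ is a P-matrix in $P_*(\kappa)$, and so is $\operatorname{diag}(M,I)$.

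(III) *The gap.* Apply Lemma 4 with the equations

$$\xi=\Pi\xi,\qquad Z=Z'=0,\qquad\mathbf 1^T\xi_\beta=1\quad(\beta\in\mathcal B),$$

which are linear in $x$. By (10) and (13), the feasible points correspond exactly to the $t\in W$ whose blocks are probability vectors. Their gap is

$$g=\sum_\beta\Big[\|t_\beta\|^2+(\rho+\varepsilon)\big(1-\|t_\beta\|^2\big)\Big].\tag{15}$$

If the formula has exactly one satisfying assignment, its labeling vector gives $g^*\le|\mathcal B|$. If it is unsatisfiable, Lemma 2(b) gives $\sum_\beta\|t_\beta\|^2\le|\mathcal B|/\nu$. For large $\nu$, every feasible point then has

$$g\ge(\rho+\varepsilon)(1-1/\nu)|\mathcal B|\ge\rho|\mathcal B|.$$

(IV) *Deciding satisfiability.* Given a formula, apply Proposition 5 and the construction above. Run the assumed method for its allotted time, and accept only if it returns a feasible point with $g<\rho|\mathcal B|$. An unsatisfiable formula is never accepted. A satisfiable one is accepted whenever Proposition 5 produces a unique satisfying assignment. Polynomially many repetitions give constant success probability. The parameter $\nu$ is polynomial in $L$, so the total time is $2^{O(\log^3L)}$. □

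A simpler version of the matrix gives a weaker bound under the assumption P ≠ NP.

**Theorem 4.** For rational $\kappa>0$ and $1\le\rho_0<1+4\kappa$, it is NP-hard to achieve the factor $\rho_0$ on two-scenario problems with $\bar M\in P_*(\kappa)$.

**Proof of Theorem 4.** Choose $\delta$ with $K(1-\delta)>\rho_0$, and let the blocks be the vertices of an instance from Proposition 6. In (13), take $\Pi=I$ and $\varepsilon=K$, and omit $Z$, $u$, $v$ and the term $\rho(r+c)$. Then (14) and Lemma 3(a) show that $M\in P_*(\kappa)$.

Use Lemma 4 to impose $Z'=0$, $\mathbf 1^Tt_\beta=1$ for every block, and

$$t_{\beta'}(b)=\sum_{a:\ \pi_e(a)=b}t_\beta(a)\qquad\text{for every edge }e=(\beta,\beta')\text{ and label }b.$$

The gap is (15) with $K$ in place of $\rho+\varepsilon$. A labeling that satisfies all edges gives $g=|\mathcal B|$.

Conversely, given a feasible $t$, draw labels independently from the distributions $t_\beta$. The edge $(\beta,\beta')$ is satisfied with probability $\|t_{\beta'}\|^2\ge\|t_\beta\|^2$. If every labeling satisfies at most a fraction $\delta$ of the edges, biregularity gives $\sum_\beta\|t_\beta\|^2\le\delta|\mathcal B|$. Hence $g\ge K(1-\delta)|\mathcal B|>\rho_0|\mathcal B|$. □

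**Remark 2.** For a convex combination $x=\sum_i\theta_ix^i$ of points of $F$, inequality (7) gives

$$g(x)=\frac12\sum_{i,j}\theta_i\theta_j\Gamma(x^i,x^j)\le K\sum_i\theta_ig(x^i).$$

So the convex envelope of $g$ on $F$ lies between $g/K$ and $g$, and a minimizer of it over $D$ would achieve the factor $K$. The second factor $K$ in Theorem 3 therefore reflects the difficulty of computing with this envelope.

## 5. Conclusions

For an SLCP with finitely many scenarios and a $P_*(\kappa)$ mean matrix, the EV solution supplies an affine correction to the expected gap. Every stationary point of the corrected function on the common feasible set has gap within the factor $(1+4\kappa)^2$ of the minimum, and Method 1 reaches this factor in polynomial time for fixed $\kappa$. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time method has a smaller constant factor, whatever reformulation it uses. We do not know whether P ≠ NP suffices for this conclusion, or whether the factor can be improved when only $q(\omega)$ is random.
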